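# Bias and variance of the diffusion density estimator via Itô's formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bias, variance and mean integrated squared error asymptotics for the diffusion density estimator of Botev, Grotowski and Kroese. Their WKBJ expansion and iterated parametrix are replaced by two elementary inequalities. The pointwise results then need no assumption on the coefficients at infinity. We also show that the published statement is false in three respects, and we prove all six of its parts with the corresponding corrections.

## 1. Introduction

Adaptive density estimators vary the amount of smoothing from place to place. The estimator of Botev, Grotowski and Kroese [1] does this by letting the data diffuse toward a pilot density. Its bandwidth rule rests on Theorem 1 of [1], which gives the leading terms of the bias and variance on the real line. Later analyses such as [2, 8] concern the heat equation on bounded domains. For variable coefficients on the line, three difficulties remain.

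First, the original proof is long. It finds the small-time form of the kernel by matching powers of $t$. It then justifies that form by constructing a sequence of iterated space-time integrals and bounding them inductively.

Second, the shortest alternative we know is less general. Girsanov's theorem expresses the kernel through a Brownian bridge expectation [3, 11]. When the potential in that expectation is bounded, sharp kernel estimates follow at once, as shown by Downes [4, Corollaries 1 and 2]. The assumptions of [1], however, allow an unbounded potential. Moreover, kernel asymptotics alone do not justify integrating the bias and variance over the line.

Third, the statement itself needs repair:

- For a twice continuously differentiable density, the bias remainder is $o(t)$ but need not be $O(t^2)$ (Example 1).
- The integrated squared bias and integrated variance can both be infinite under all the assumptions of [1] (Example 2).
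- The formulas for the optimal bandwidth and minimal error contain $\|Lf\|$ where $\|2Lf\|$ is required.

Our aim is to prove the corrected theorem without sharp off-diagonal asymptotics. Only two moments of the kernel are involved, so an absolute error bound and a $\chi^2$ bound suffice. Neither calls for a series or a bridge estimate. The condition we impose for the integrated results follows from the assumptions of [1] for the family $a=p^\alpha$ proposed there, with any bounded pilot $p$.

The tools are classical. Lemma 1 applies Duhamel's principle to a cut-off approximate kernel, as in Minakshisundaram and Pleijel [7], and near the diagonal that kernel is the leading term found in [1]. Related representations appear in Qian and Zheng [10]. Lemma 2 is the usual second-moment bound for a Girsanov density; see [9] for sharper pointwise bounds. Our contribution is the reduction of the theorem to these two inequalities, together with the corrections.

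Sections 2 and 3 fix the setting. Section 4 states the results and examines their hypotheses. The lemmas and the theorem are proved in the appendices, without using any result of [1].

## 2. Background

Throughout, $a$ and $p$ are positive functions on $\mathbb R$ with locally bounded second derivatives. Put $\sigma=\sqrt{a/p}$ and

$$
Lu=\tfrac12\bigl(a(u/p)'\bigr)',\qquad L^*u=\frac{(au')'}{2p},\qquad\text{so that}\quad Lu=pL^*(u/p).
$$

Let $Y$ solve

$$
dY_t=\frac{a'(Y_t)}{2p(Y_t)}\,dt+\sigma(Y_t)\,dB_t,
$$

and write $\mathbb E_y$ for expectation when $Y_0=y$. The generator of $Y$ is $L^*$. If $Y$ explodes, functions of $Y_t$ count as zero from then on.

We write $\phi_t$ for the $\mathsf N(0,t)$ density and $\|\cdot\|$ for the norm of $L^2(dx)$. The constant $C$ may change from line to line. Three textbook facts are used.

**Transition density** [5, Section 4.11]. A regular one-dimensional diffusion has a continuous symmetric transition density with respect to its speed measure, here a multiple of $p(x)\,dx$. Thus $Y_t$, started at $y$, has a continuous density $\kappa(\cdot,y;t)$, and

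$$
p(y)\kappa(x,y;t)=p(x)\kappa(y,x;t). \tag{1}
$$

**Dynkin's formula.** Suppose that $H(\tau,z)$ is $C^1$ on $[0,t]\times\mathbb R$, vanishes for large $|z|$, and has bounded $\partial_z^2H$. Then

$$
\mathbb E_yH(t,Y_t)=H(0,y)+\mathbb E_y\int_0^t(\partial_\tau+L^*)H(\tau,Y_\tau)\,d\tau. \tag{2}
$$

The same holds with $t$ replaced by a stopping time bounded by $t$. This is the expectation of Itô's formula. If $\partial_z^2H$ is discontinuous, mollify in $z$ and use the fact that $Y_\tau$ has a density.

**Girsanov's theorem** [6, Sections 3.5 and 5.3]. Let $dS_\tau=c(S_\tau)\,d\tau+dB_\tau$ with $c$ bounded and measurable. Let $W$ be a Brownian motion with the same starting point. On $[0,t]$, the law of $S$ has density

$$
\mathcal E(c)=\exp\Bigl(\int_0^tc(W_\tau)\,dW_\tau-\frac12\int_0^tc^2(W_\tau)\,d\tau\Bigr)
$$

with respect to the law of $W$. In particular, $\mathbb E\,\mathcal E(c)=1$.

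## 3. The diffusion estimator

For independent observations $X_1,\dots,X_N$ with density $f$, the estimator of [1] is

$$
g(x;t)=\frac1N\sum_{i=1}^N\kappa(x,X_i;t).
$$

Define

$$
P_tv(x)=\int\kappa(x,y;t)v(y)\,dy=p(x)\,\mathbb E_x\bigl[(v/p)(Y_t)\bigr], \tag{3}
$$

where the second equality comes from (1). Then

$$
\mathbb E_fg(x;t)=P_tf(x),\qquad N\operatorname{Var}_fg(x;t)=\int\kappa^2(x,y;t)f(y)\,dy-(P_tf(x))^2. \tag{4}
$$

The Lamperti coordinate $s$ makes the diffusion coefficient constant. Set

$$
s(x)=\int_0^x\frac{dz}{\sigma(z)},\qquad D=\frac d{ds}=\sigma\frac d{dx},\qquad w=\sqrt{ap},\qquad b=\frac{Dw}{2w}.
$$

Since $w=p\sigma$, we have

$$
L^*=\frac1{2w}D(wD\,\cdot)=\tfrac12D^2+bD. \tag{5}
$$

Dropping the drift $b$ leads to the kernel of a transformation estimator [12],

$$
k(x,y;t)=\frac{\phi_t(s(x)-s(y))}{\sigma(x)}.
$$

Its square is explicit:

$$
2\sqrt{\pi t}\,k^2(x,y;t)=\frac{k(x,y;t/2)}{\sigma(x)}. \tag{6}
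$$

## 4. Bias and variance analysis

We compare $\kappa$ with $k$ twice, once with $x$ fixed and once with $y$ fixed.

**Lemma 1.** *Fix $x$. There are a constant $C$ and a continuous function $h$, with $h(x)=1$ and $h=0$ outside $[x-1,x+1]$, such that for $0<t\le1$,*

$$
|\kappa(x,y;t)-h(y)k(x,y;t)|\le
\begin{cases}Ct^{1/2}&\text{for all }y,\\ Ct^{5/2}&\text{for }|y-x|\ge2.\end{cases}
$$

**Lemma 2.** *If $s(\mathbb R)=\mathbb R$ and $\beta=\sup|b|<\infty$, then $Y$ does not explode, and for all $y$ and $t>0$,*

$$
\int\frac{(\kappa(x,y;t)-k(x,y;t))^2}{k(x,y;t)}\,dx=\int\frac{\kappa^2(x,y;t)}{k(x,y;t)}\,dx-1\le e^{\beta^2t}-1.
$$

Appendices A and B contain the proofs. For the integrated results we use the condition

$$
s(\mathbb R)=\mathbb R,\qquad \beta=\sup|b|<\infty,\qquad \sup_{|s(x)-s(y)|\le1}\frac{\sigma(y)}{\sigma(x)}<\infty. \tag{G}
$$

**Theorem 1.** *Let $f$ be a twice continuously differentiable density on $\mathbb R$, and let $t=t_N\to0$. Parts 1 and 3 need no further assumption on $a$ and $p$. For the other parts, assume* (G).

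1. *At every $x$,*
$$
\mathbb E_fg(x;t)-f(x)=tLf(x)+o(t).
$$
*The remainder is $O(t^2)$ if $Lf$ is twice differentiable at $x$.*

2. *With the limit taken in $[0,\infty]$,*
$$
t^{-2}\|\mathbb E_fg(\cdot;t)-f\|^2\to\|Lf\|^2=\tfrac14\|(a(f/p)')'\|^2.
$$

3. *At every $x$,*
$$
2N\sqrt{\pi t}\,\operatorname{Var}_fg(x;t)\to f(x)/\sigma(x).
$$

4. *With the limit taken in $(0,\infty]$,*
$$
2N\sqrt{\pi t}\int\operatorname{Var}_fg(x;t)\,dx\to m:=\mathbb E_f[1/\sigma(X)].
$$

5. *If $\|Lf\|$ and $m$ are finite, then*
$$
\mathbb E_f\|g(\cdot;t)-f\|^2\sim\operatorname{AMISE}(t):=t^2\|Lf\|^2+\frac m{2N\sqrt{\pi t}}.
$$

6. *If also $\|Lf\|>0$, the minimizer and minimum of the AMISE are*
$$
t^*=\Bigl(\frac m{2N\sqrt\pi\,\|2Lf\|^2}\Bigr)^{2/5},\qquad
\operatorname{AMISE}(t^*)=N^{-4/5}\,\frac{5\,m^{4/5}\|2Lf\|^{2/5}}{2^{14/5}\pi^{2/5}}.
$$

Appendix C derives the theorem from the two lemmas.

The assumption $N\sqrt{t_N}\to\infty$ made in [1] serves only to make the variance tend to zero. As a check on part 6, take $a=p=1$. Then $2Lf=f''$, and $t^*$ is the classical squared bandwidth for the Gaussian kernel.

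### 4.1. Special cases of the global condition

Let $q=p^{3/4}a^{-1/4}$, and call $V=Lq/q$ the potential. The argument in [1] assumes that $a''$ and $p''$ are bounded and that

$$
\int V^2\,dx<\infty,\qquad s(\mathbb R)=\mathbb R. \tag{S}
$$

(Divergence of $s$ is displayed there at $+\infty$ and used at both ends.)

**Proposition 1.**

1. *If $s(\mathbb R)=\mathbb R$ and $\int V^2\,ds<\infty$, then $b$ is bounded.*
2. *Condition* (S) *implies* (G) *when $p$ is bounded and $a=p^\alpha$ with $\alpha\in[0,1]$. It also implies* (G) *when $\inf\sigma>0$ and $\sigma$ is bounded or Lipschitz.*

*Proof.* Since $q/p=w^{-1/2}$, formula (5) gives the Riccati equation $Db+b^2=-2V$. We use a standard cutoff estimate. For $r\in\mathbb R$, put $\eta=(2-|s-r|)_+$, multiply the equation by $\eta^2$, and integrate by parts:

$$
\int\eta^2b^2\,ds=2\int\eta b\,D\eta\,ds-2\int\eta^2V\,ds\le\frac12\int\eta^2b^2\,ds+C.
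$$

Here $C$ does not depend on $r$. So the integrals of $b^2$ over the intervals $|s-r|\le1$ are uniformly bounded. By the equation, so are those of $|Db|$. Hence $b$ is bounded.

In every case of part 2 we have $\inf\sigma>0$, so $ds\le C\,dx$ and part 1 applies. It remains to check the last clause of (G). This is immediate if $\sigma$ is bounded. If $\sigma$ is Lipschitz, then $D\log\sigma=\sigma'$ is bounded. If $a=p^\alpha$, then $\sigma=w^{(\alpha-1)/(\alpha+1)}$, so $|D\log\sigma|\le2\beta$. ∎

**Remark 1.** The proof in [1] actually requires $\int V^2\,ds<\infty$. In its Appendix B, the quantity $\sqrt\sigma\,|Lq|/(ap)^{1/4}$ is replaced by $|V|$, although it equals $|V|/\sqrt\sigma$. Once this is accounted for, Proposition 1 shows that only the last clause of (G) is additional. Example 2 shows that this clause cannot be dropped.

### 4.2. Counterexamples to the uncorrected statement

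**Example 1.** Take $a=p=1$, and let $f$ be a bounded $C^2$ density equal to $c(1+|y|^3)$ near $0$, with $c>0$. Then $Lf(0)=0$, while the bias at $0$ is $c\,\mathbb E|B_1|^3\,t^{3/2}+O(t^2)$. An $O(t^2)$ remainder therefore needs more than two derivatives of $f$.

**Example 2.** Let $\rho:\mathbb R\to[0,1]$ be smooth and $4$-periodic, with $\rho=0$ on $[0,1]$ and $\rho=1$ on $[2,3]$. Define

$$
w(u)=c(1+u^2)^{-6},\qquad \omega(u)=1+u^4\rho(u),\qquad x=\int_0^u\frac{dv}{\omega(v)},
$$

with $c$ chosen so that $\int w\,du=1$. The map $u\mapsto x$ is a diffeomorphism of $\mathbb R$. Put $p=w\omega$ and $a=w/\omega$. Then $p$ is a density in $x$, $\sigma=1/\omega$, and $s(x)=u$.

The function $w$ and its $u$-derivatives are $O(u^{-12})$, while $\omega$ and its $u$-derivatives are $O(u^4)$. Since $d/dx=\omega\,d/du$ and $\omega\ge1$, both $a''$ and $p''$ are bounded. Moreover, $b=-6u/(1+u^2)$ and $V=O(u^{-2})$. Thus $\int V^2\,dx\le\int V^2\,ds<\infty$, and (S) holds with either measure.

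Let $f$ be proportional to $\sum_{n\ge1}n^{-2}\eta(u-4n)$, where $\eta\ge0$ is a nonzero smooth function supported in $(0,1)$. Since $\sigma=1$ near the support of $f$, we have $f,Lf\in L^2$ and $m=1$. Nevertheless, *the integrated squared bias and integrated variance are infinite for every $t>0$.*

To see this, fix $t$ and put

$$
I_n=\{x:4n+2\le s(x)\le4n+3\},\qquad \pi_n(y)=\mathbb P_y(Y_t\in I_n).
$$

Then $|I_n|\le n^{-4}$ and $f=0$ on $I_n$. With $W$ and $Z$ as in Appendix B, the Cauchy–Schwarz inequality gives

$$
\mathbb P(W_t\in s(I_n))^2\le\pi_n(y)\,\mathbb EZ^{-1}\le e^{\beta^2t}\pi_n(y).
$$

Hence $\pi_n(y)\ge\delta$ whenever $s(y)\in[4n,4n+1]$, with $\delta>0$ independent of $n$. An observation $X$ falls in that set with probability proportional to $n^{-2}$. Also $\mathbb E_f\pi_n(X)\to0$, because $\sum_n\pi_n\le1$. So for large $n$, both the mean and the variance of $\pi_n(X)$ are at least $c_1n^{-2}$, where $c_1>0$.

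The Cauchy–Schwarz inequality on $I_n$ now yields

$$
\int_{I_n}(\mathbb E_fg-f)^2\,dx\ge n^4(\mathbb E_f\pi_n(X))^2\ge c_1^2,
$$

$$
N\int_{I_n}\operatorname{Var}_fg\,dx\ge n^4\operatorname{Var}_f\pi_n(X)\ge c_1n^2.
$$

Both sums over $n$ diverge.

## 5. Conclusions and future research

The pointwise bias and variance of the diffusion estimator are local quantities, and Dynkin's formula determines them for arbitrary tails of $a$ and $p$. Their integrals do depend on the tails, and under (G) a single $\chi^2$ bound controls both.

We do not claim that (G) is necessary. It would be useful to characterize the coefficients for which parts 2 and 4 hold. One case of interest is an unclipped Gaussian pilot, for which our pointwise results apply although (S) and (G) can fail.

## Appendix A: Proof of Lemma 1

For $r>0$, let $\chi_r:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $|z-x|\le r$ and to $0$ for $|z-x|\ge2r$. For $\varepsilon>0$, put

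$$
h(z)=\chi_{1/2}(z)\sqrt{w(x)/w(z)},\qquad H(\tau,z)=h(z)\,\phi_{t+\varepsilon-\tau}(s(z)-s(x)).
$$

By (5) and the heat equation for $\phi$,

$$
(\partial_\tau+L^*)H=(L^*h)\,\phi_{t+\varepsilon-\tau}+(Dh+bh)\,\phi'_{t+\varepsilon-\tau}.
$$

The first term is at most $C(t-\tau)^{-1/2}$ in absolute value. The second is bounded, because $Dh+bh=0$ near $x$ and $|\phi_r'(u)|\le C/u^2$ for all $r>0$. Both vanish outside $[x-1,x+1]$, and $\chi_1=1$ on that interval. Therefore

$$
|(\partial_\tau+L^*)H|\le C(t-\tau)^{-1/2}\chi_1^4,
$$

uniformly in $\varepsilon$ and $0\le\tau<t\le1$.

As $\varepsilon\downarrow0$, continuity of $\kappa$ gives $\mathbb E_yH(t,Y_t)\to\sigma(x)\kappa(x,y;t)$. So (2) yields

$$
|\kappa(x,y;t)-h(y)k(x,y;t)|\le C\int_0^t(t-\tau)^{-1/2}\,\mathbb E_y\chi_1^4(Y_\tau)\,d\tau. \tag{7}
$$

The first bound follows from $\chi_1\le1$.

If $|y-x|\ge2$, then $\chi_1(y)=0$. Since $|L^*\chi_1^2|\le C$ and $|L^*\chi_1^4|\le C\chi_1^2$, two applications of (2) give

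$$
\mathbb E_y\chi_1^2(Y_\tau)\le C\tau,\qquad \mathbb E_y\chi_1^4(Y_\tau)\le C\tau^2.
$$

Inserting the latter in (7) proves the second bound. ∎

## Appendix B: Proof of Lemma 2

Regard $b$ as a function of $s$. By (5), the process $S=s(Y)$ satisfies $dS_\tau=b(S_\tau)\,d\tau+dB_\tau$. It stays bounded on finite time intervals, and $s(\mathbb R)=\mathbb R$, so $Y$ does not explode.

Let $W$ be a Brownian motion started at $s(y)$, and put $Z=\mathcal E(b)$. For $j=2$ and $j=-1$,

$$
Z^j=\mathcal E(jb)\exp\Bigl(\int_0^tb^2(W_\tau)\,d\tau\Bigr),\qquad\text{so}\qquad \mathbb EZ^j\le e^{\beta^2t}.
$$

By Girsanov's theorem, $\kappa(x,y;t)/k(x,y;t)=\mathbb E[Z\mid W_t=s(x)]$ for almost every $x$. Jensen's inequality gives

$$
\int\frac{\kappa^2}k\,dx\le\mathbb EZ^2\le e^{\beta^2t}.
$$

The equality in the lemma holds because $\kappa$ and $k$ both integrate to one in $x$. ∎

## Appendix C: Proof of Theorem 1

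We may assume that $t\le1$.

**Part 1.** Fix $x$, and let $G$ be bounded, measurable, compactly supported and twice differentiable at $x$. Then

$$
\mathbb E_xG(Y_t)=G(x)+tL^*G(x)+o(t). \tag{8}
$$

For $G\in C_c^\infty$, this follows from (2) and continuity of $L^*G$. In general, squeeze $G$ between two such functions having the same value and slope at $x$ and second derivatives $G''(x)\pm\varepsilon$, and let $\varepsilon\downarrow0$.

Put $F=\chi_2f/p$, with $\chi_2$ as in Appendix A. The function $(1-\chi_2)f$ is integrable and vanishes on $[x-2,x+2]$. Hence Lemma 1 and (3) give

$$
P_tf(x)=p(x)\,\mathbb E_xF(Y_t)+O(t^{5/2}).
$$

Taking $G=F$ in (8) proves the first claim.

If $Lf$ is twice differentiable at $x$, we may also take $G=L^*F$. Then $\mathbb E_xL^*F(Y_\tau)=L^*F(x)+O(\tau)$, and (2) applied to $F$ gives the remainder $O(t^2)$.

**Part 3.** By (6) and the substitution $u=s(y)$,

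$$
2\sqrt{\pi t}\int h^2(y)k^2(x,y;t)f(y)\,dy=\frac1{\sigma(x)}\int k(x,y;t/2)h^2(y)f(y)\,dy\to\frac{f(x)}{\sigma(x)},
$$

since $h^2f$ is continuous with compact support. By Lemma 1, the distance between $\kappa(x,\cdot;t)$ and $h\,k(x,\cdot;t)$ in $L^2(f(y)\,dy)$ is $O(\sqrt t)$. The same limit therefore holds with $\kappa$ in place of $hk$. The remaining term in (4) is bounded, by part 1.

**Lower bounds in parts 2 and 4.** Fatou's lemma and parts 1 and 3 give both lower bounds. This also settles the cases of an infinite limit, so we may assume $m<\infty$ in part 4 and $Lf\in L^2$ in part 2.

**A consequence of (G).** Iterating the last clause of (G) gives

$$
\sigma(y)/\sigma(x)\le Ce^{C|s(x)-s(y)|}. \tag{9}
$$

For $t\le1$, the function $e^{C|u|}\phi_t(u)$ is at most a constant times $\phi_{2t}(u)$. Thus $k(x,y;t)\le Ck(y,x;2t)$, and so

$$
\sup_xk(x,y;t)\le\frac C{\sigma(y)\sqrt t},\qquad \int k(x,y;t)\,dy\le C. \tag{10}
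$$

**Part 4.** Lemma 2 and the first bound in (10) give

$$
\|\kappa(\cdot,y;t)-k(\cdot,y;t)\|^2\le C\sqrt t/\sigma(y). \tag{11}
$$

Define $\omega$ by $\omega(s(x))=1/\sigma(x)$, and let $\xi$ be standard normal. By (6),

$$
2\sqrt{\pi t}\,\|k(\cdot,y;t)\|^2=\mathbb E\,\omega\bigl(s(y)+\xi\sqrt{t/2}\bigr).
$$

By (9), the random variable on the right is at most $Ce^{C|\xi|}/\sigma(y)$. Its mean is therefore at most $C/\sigma(y)$ and tends to $1/\sigma(y)$. By (11), both statements also hold for $2\sqrt{\pi t}\,\|\kappa(\cdot,y;t)\|^2$. Now (4) and dominated convergence give the upper bound:

$$
2N\sqrt{\pi t}\int\operatorname{Var}_fg(x;t)\,dx\le\int2\sqrt{\pi t}\,\|\kappa(\cdot,y;t)\|^2f(y)\,dy\to m.
$$

**Part 2.** For $\psi\ge0$, the Cauchy–Schwarz inequality and Lemma 2 give

$$
\Bigl(\int\kappa(x,y;t)\psi(x)\,dx\Bigr)^2\le e^{\beta^2t}\int k(x,y;t)\psi^2(x)\,dx.
$$

Integrate in $y$ and use the second bound in (10). By duality, $\|P_tv\|\le C\|v\|$ for all $v\in L^2$.

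For $v\in C_c^\infty$, formulas (2) and (3) give

$$
P_tv-v=\int_0^tP_\tau Lv\,d\tau. \tag{12}
$$

Hence $\|P_tv-v\|\to0$ for these $v$, and by density for every $v\in L^2$. If (12) also holds for $v=f$, then

$$
\frac{P_tf-f}t=\frac1t\int_0^tP_\tau Lf\,d\tau\to Lf\quad\text{in }L^2,
$$

which proves part 2.

It remains to verify (12) for $f$. Since $\int\sigma f\,ds=1$ and $s(\mathbb R)=\mathbb R$, there are points $l_n\downarrow-\infty$ and $r_n\uparrow\infty$ at which $\sigma f\le1$. Let $\zeta_n$ be the exit time of $Y$ from $(l_n,r_n)$, so that $\zeta_n\uparrow\infty$. Put $F=f/p$. The stopped form of (2), applied to $F$ cut off outside $[l_n,r_n]$, reads

$$
\mathbb E_xF(Y_{t\wedge\zeta_n})=F(x)+\mathbb E_x\int_0^{t\wedge\zeta_n}L^*F(Y_\tau)\,d\tau. \tag{13}
$$

At an endpoint $z\in\{l_n,r_n\}$ we have $F(z)\le1/w(z)\le Ce^{2\beta|s(z)|}$, because $|D\log w|\le2\beta$. For large $n$, the probability of reaching $z$ by time $t$ is at most

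$$
2\exp\bigl(-(|s(z)-s(x)|-\beta t)^2/(2t)\bigr),
$$

by the maximal inequality for Brownian motion. So the endpoint contributions to the left side of (13) tend to zero. By monotone convergence, that side tends to $\mathbb E_xF(Y_t)$.

On the right side, dominated convergence applies for almost every $x$. Indeed,

$$
p(x)\,\mathbb E_x\int_0^t|L^*F(Y_\tau)|\,d\tau=\int_0^tP_\tau|Lf|(x)\,d\tau
$$

belongs to $L^2$. Multiplying the limit of (13) by $p(x)$ gives (12) for $f$, almost everywhere.

**Parts 5 and 6.** Adding the integrated squared bias and variance gives part 5. (If $\|Lf\|=0$, the bias vanishes by (12).) When $\|Lf\|>0$, the AMISE is strictly convex, and its derivative vanishes at

$$
t^{5/2}=\frac m{8N\sqrt\pi\,\|Lf\|^2}.
$$

Its value there is $5t^2\|Lf\|^2$, which gives part 6. ∎
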